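# SIMULTANEOUS MINIMIZATION OF THE UNFOLDING NUCLEAR NORMS IN TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum and maximum model of Wang and Xue treats tensor completion as a multi-objective problem, with one nuclear norm for each of the $N$ modes. We determine how strongly these objectives can conflict. Fix any tensor with sides at most $n$, and observe each entry independently with probability $p$. With probability at least $1-\varepsilon$, a single completion is optimal in every mode up to the factor $C\min\{1+\sqrt{np},\,p^{-1/2}\}$, where $C$ depends only on $N$ and $\varepsilon$. The same holds with noise if the tolerance is multiplied by $C$. For $N\ge3$ the factor is sharp up to a constant for all $n$ and $p$. Thus the worst conflict has order $n^{1/4}$ under random sampling, whereas it has order $n^{1/2}$ for arbitrary sampling sets. The proof shows that every exact completion rule is matched in all modes, in expectation and up to a constant depending on $N$, by filling the missing entries from one deterministic tensor. This determines, up to such a constant, the expected optimal value of noise-free completion by a weighted sum of unfolding nuclear norms. The formula needs no rank or incoherence assumption and has no logarithmic factor.

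*Mathematics subject classification:* 15A69, 15A83, 90C29, 60B20.

*Key words:* Tensor completion with noise, Minimum and maximum optimization, Ideal point, Random sampling.

## 1. Introduction

Images, videos and other multiway data are often incomplete and noisy. Let $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_N}$ be a data tensor whose entries are known on an index set $\Omega$. Tensor completion looks for a tensor of low Tucker rank in
$$\mathcal D(\delta)=\{\mathcal X:\ \|P_\Omega(\mathcal X-\mathcal T)\|_F\le\delta\},$$
where $\delta\ge0$ is the noise tolerance. The rank of the mode-$i$ unfolding $\mathcal X_{(i)}$ is usually replaced by its nuclear norm $\nu_i(\mathcal X)=\|\mathcal X_{(i)}\|_*$. Liu *et al.* [13] and Gandy *et al.* [5] added these norms, which leads to
$$\min_{\mathcal X\in\mathcal D(\delta)}\ \sum_{i=1}^Nw_i\nu_i(\mathcal X),\qquad w_i\ge0. \tag{1.1}$$
Wang and Xue [22] regarded (1.1) as one of many ways to merge $N$ objectives, and proposed
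$$\min_{\mathcal X\in\mathcal D(\delta)}\ \Big\{\alpha_1\min_i\nu_i(\mathcal X)+\alpha_2\max_i\nu_i(\mathcal X)\Big\},\qquad \alpha_1,\alpha_2\ge0,\quad\alpha_1+\alpha_2=1. \tag{1.2}$$
Their sufficient condition for a global solution [22, Theorem 3.1] requires one tensor to be optimal for every mode separately. This suggests a question. *If each unfolding has its own completion of small nuclear norm, how well can one completion serve all of them?*

Combinations of several norms were studied by Mu *et al.* [16], Oymak *et al.* [17] and Kliesch *et al.* [10], who bounded the number of measurements needed to recover a signal that has all the structures at once. Exact completion of incoherent low-rank data was proved in [3] for matrices and in [8] for (1.1). The optimal matrix sampling rate was recently obtained in [7, 23]. These works start from a structured solution. They do not determine the optimal value for general data, and to our knowledge the above question has not been considered.

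### 1.1. The Proposed Problem

Let
$$q_i(\delta)=\min_{\mathcal X\in\mathcal D(\delta)}\nu_i(\mathcal X),\qquad i=1,\dots,N.$$
In multi-objective optimization $(q_1,\dots,q_N)$ is called the ideal point [15]. For $\beta\ge1$ we measure the conflict between the modes by the optimal value $\Gamma_\beta$ of the convex program
$$\min_{\Gamma\ge0,\ \mathcal X\in\mathcal D(\beta\delta)}\ \Gamma\qquad\text{s.t.}\quad\nu_i(\mathcal X)\le\Gamma q_i(\delta),\quad i=1,\dots,N. \tag{1.3}$$
This is a weighted maximum of norms as in [10, 17], with weights computed from the observations. When $\delta=0$, the parameter $\beta$ has no effect. Suppose that all $I_i\le n$, and put
$$\gamma(n,p)=\min\{1+\sqrt{np},\ p^{-1/2}\}.$$
For $N\ge3$ we obtain the following answers.

1. If all entries are observed, then $\Gamma_{\sqrt N}\le1$. For every $\beta<\sqrt N$, the value $\Gamma_\beta$ can be arbitrarily large (Theorems 2.1 and 5.1).
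2. If $\Omega$ is arbitrary, then $\Gamma_1\le\sqrt n$, and this order is attained (Theorems 2.1 and 5.2).
3. If $\mathcal T$ is fixed and its entries are observed independently with probability $p$, then $\Gamma_C\le C\gamma(n,p)$ with probability at least $1-\varepsilon$, where $C=C(N,\varepsilon)$. This order is attained for every $n$ and $p$, already with $\delta=0$ (Theorems 4.1 and 5.3).

The third statement is the main result. The worst-case conflict is bounded for very sparse and for dense samples. It peaks at order $n^{1/4}$ when $p$ is of order $n^{-1/2}$.

The main tool, Theorem 3.1, describes up to constants the whole trade-off between the expected nuclear norms and the mean square residual. The resulting formula for the expected optimal value (Corollary 3.1) appears to be new even for matrices. The usual analysis of completion goes through the spectral norm of the sampling fluctuation, which here would cost a logarithm of the dimension. We avoid it by discarding atypical slices and using Grothendieck's inequality. Similar devices regularize random matrices in [11, 19] and give bounds for the max-norm in [21]. Our point is that discarding only slices is enough, so that one construction works for all unfoldings.

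### 1.2. Notation

Throughout, $N\ge2$. An index is written $e=(e_1,\dots,e_N)$, or $(a,b)$ in a given unfolding. The rows of $\mathcal X_{(i)}$ are the mode-$i$ slices, and its columns are the mode-$i$ fibers. For $j\ne i$, each mode-$i$ fiber lies in one mode-$j$ slice. The operator $P_K$ sets the entries outside $K$ to zero, $\overline K$ is the complement of $K$, and $\circ$ is the entrywise product.

For a matrix $B$, we write $\|B\|_2$ for the spectral norm and $\|B\|_1$ for the sum of the absolute values of the entries. The sums of the Euclidean norms of the rows and of the columns are $\|B\|_r$ and $\|B\|_c$. Each of the last three norms dominates $\|B\|_*$.

**Definition 1.1 (Bernoulli Sampling).** *The set $\Omega$ is a Bernoulli sample of rate $p\in(0,1]$ if the indicators $\omega_e=1_{\{e\in\Omega\}}$ are independent with mean $p$. The tensor $\mathcal T$, including any noise in it, does not depend on $\Omega$. We write $\mathbb P_e$ and $\mathbb E_e$ for probability and expectation given $\omega_e=1$.*

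**Definition 1.2 (Sampling Norm).** *For a matrix $B$ and a tensor $\mathcal B$, let*
$$\|B\|_{[p]}=\min_{B=B'+B''+D}\big\{\sqrt p\,\|B'\|_r+\sqrt p\,\|B''\|_c+p\|D\|_1\big\},\qquad\mu_i(\mathcal B)=\|\mathcal B_{(i)}\|_{[p]}.$$

Norms of this form come from the noncommutative Khintchine and Rosenthal inequalities [9, 14]. By duality,
$$\|B\|_{[p]}=\max_{Y\in\mathbb Y}p\langle Y,B\rangle,\qquad\mathbb Y=\Big\{Y:\ |Y_{ab}|\le1,\ \ p\sum_{b'}Y_{ab'}^2\le1,\ \ p\sum_{a'}Y_{a'b}^2\le1\ \text{ for all }a,b\Big\}. \tag{1.4}$$
In particular, $\|B\|_{[p]}$ is a nondecreasing function of each $|B_{ab}|$. Jensen's inequality, applied to the rows of $B'$ and the columns of $B''$, gives
$$\mathbb E\,\nu_i(P_\Omega\mathcal B)\le\mu_i(\mathcal B). \tag{1.5}$$
The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\mathcal T$, its sides, $p$ or $\delta$.

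### 1.3. Organization

Section 2 gives a shrinkage algorithm and the deterministic bounds. Section 3 characterizes the attainable nuclear norms under Bernoulli sampling. Section 4 proves the main upper bound, and Section 5 constructs the matching examples. Section 6 concludes.

## 2. The Joint Shrinkage Algorithm

We begin with fully observed data. The following algorithm shrinks the core of the higher-order SVD [4] entry by entry. Its guarantee is a nuclear norm counterpart of the classical factor $\sqrt N$ for the truncated higher-order SVD. For successive soft thresholding of the unfoldings, see [2].

> **Algorithm 2.1: Joint shrinkage.**
>
> **Input:** a full tensor $\mathcal T$ and $\delta\ge0$.
>
> 1. In each mode $i$, change to a basis of left singular vectors of $\mathcal T_{(i)}$. The rows of every $\mathcal T_{(i)}$ are then orthogonal. Call their norms $\sigma^i_a$.
> 2. For each $i$, choose $c^i\in[0,1]^{I_i}$ minimizing $\sum_ac^i_a\sigma^i_a$ subject to $\sum_a(1-c^i_a)^2(\sigma^i_a)^2\le\delta^2$.
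> 3. Set $\mathcal X_e=(\min_ic^i_{e_i})\,\mathcal T_e$.
>
> **Output:** $\mathcal X$, expressed in the original bases.

**Theorem 2.1.** *(i) The output of Algorithm 2.1 satisfies $\|\mathcal X-\mathcal T\|_F\le\sqrt N\delta$ and*
$$\nu_i(\mathcal X)\le\min\{\nu_i(\mathcal Y):\|\mathcal Y-\mathcal T\|_F\le\delta\},\qquad i=1,\dots,N.$$

*(ii) If all $I_i\le n$, then $\Gamma_1\le\sqrt n$ for every $\Omega$ and $\delta$.*

*Proof.* (i) The changes of basis preserve all norms involved. Fix $i$ and $\mathcal Y$ with $\|\mathcal Y-\mathcal T\|_F\le\delta$. When $\sigma^i_a>0$, let $y_a$ be the inner product of row $a$ of $\mathcal Y_{(i)}$ with the normalized row $a$ of $\mathcal T_{(i)}$. The normalized rows are orthonormal, so
$$\sum_a|y_a|\le\nu_i(\mathcal Y),\qquad\sum_a(\sigma_a^i-y_a)^2\le\delta^2.$$
Clipping $y_a/\sigma_a^i$ to $[0,1]$ gives a feasible vector in Step 2 of value at most $\nu_i(\mathcal Y)$. Hence
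$$\nu_i(\mathcal X)\le\|\mathcal X_{(i)}\|_r\le\sum_ac^i_a\sigma^i_a\le\nu_i(\mathcal Y).$$
Moreover, $\|\mathcal X-\mathcal T\|_F^2\le\sum_i\sum_e(1-c^i_{e_i})^2\mathcal T_e^2\le N\delta^2$.

(ii) Let $\mathcal X\in\mathcal D(\delta)$ attain the smallest of the values $q_j(\delta)$. Then $\nu_i(\mathcal X)\le\sqrt n\|\mathcal X\|_F\le\sqrt n\min_jq_j(\delta)$ for all $i$. □

## 3. Optimal Value Characterization

In this section $\Omega$ is a Bernoulli sample of rate $p$, and events and random tensors are functions of $\Omega$. We use two known inequalities.

First, let $(\sigma_{ab})$ be a fixed matrix, $x$ a positive vector, and $\epsilon_{ab}$ independent uniform signs. Put
$$\Phi(\sigma)=\max_{s_a=\pm1}\Big(\sum_b\Big(\sum_a\epsilon_{ab}\sigma_{ab}x_as_a\Big)^2\Big)^{1/2}.$$
Gittens and Tropp [6, Theorem 4], with their diagonal matrix taken to be $\operatorname{diag}(x)/\|x\|_2$, give
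$$\mathbb E_\epsilon\Phi(\sigma)\le2\Big(\sum_{a,b}\sigma_{ab}^2x_a^2\Big)^{1/2}+2\|x\|_2\max_b\Big(\sum_a\sigma_{ab}^2\Big)^{1/2}. \tag{3.1}$$
A Gaussian version is [1, Proposition 1.8]. By Kahane's inequality [12, Theorem 4.7], $\mathbb E_\epsilon\Phi^2\le C(\mathbb E_\epsilon\Phi)^2$.

Second, the little Grothendieck inequality [18] states that for a positive semidefinite matrix $Q$ and vectors $h_a$ of Euclidean norm at most one,
$$\sum_{a,a'}Q_{aa'}\langle h_a,h_{a'}\rangle\le\frac\pi2\max_{s_a=\pm1}s^\top Qs. \tag{3.2}$$

**Lemma 3.1.** *Let $u_a,v_b$ be random vectors, and suppose that $\|u_a\|_2\le x_a$ almost surely for deterministic numbers $x_a$. Put $\Delta_{ab}=\mathbb E_{(a,b)}\langle u_a,v_b\rangle-\mathbb E\langle u_a,v_b\rangle$. Then, with an absolute constant $C$,*
$$\|\Delta\|_{[p]}\le C\|x\|_2\Big(\mathbb E\sum_b\|v_b\|_2^2\Big)^{1/2}.$$

*Proof.* Rows with $x_a=0$ may be omitted. Fix $Y\in\mathbb Y$ and put
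$$W_{ab}=(\omega_{ab}-p)Y_{ab},\qquad\Psi^2=\max_{s_a=\pm1}\sum_b\Big(\sum_aW_{ab}x_as_a\Big)^2.$$
Inequality (3.2), with $Q=\operatorname{diag}(x)WW^\top\operatorname{diag}(x)$ and $h_a=u_a/x_a$, gives $\sum_b\|\sum_aW_{ab}u_a\|_2^2\le\frac\pi2\Psi^2$. Therefore
$$p\langle Y,\Delta\rangle=\mathbb E\sum_b\Big\langle\sum_aW_{ab}u_a,v_b\Big\rangle\le\Big(\frac\pi2\,\mathbb E\Psi^2\Big)^{1/2}\Big(\mathbb E\sum_b\|v_b\|_2^2\Big)^{1/2}.$$
Symmetrization gives $\mathbb E\Psi^2\le4\,\mathbb E\Phi(P_\Omega Y)^2$, with signs independent of $\Omega$. By (1.4), it remains to bound the last expectation by $C\|x\|_2^2$.

Let $\kappa_b$ be the least number of entries that must be deleted from column $b$ of $P_\Omega Y$ to make its squared norm at most $3$. Order this column by nondecreasing $|Y_{ab}|$, and call $a$ *late* if
$$\sum_{a'\text{ before }a}\omega_{a'b}Y_{a'b}^2>2.$$
This sum is independent of $\omega_{ab}$. Its mean is at most $1$, and its variance is at most $p\sum_{a'\text{ before }a}Y_{a'b}^4\le Y_{ab}^2$. By Chebyshev's inequality, $a$ is late with probability at most $Y_{ab}^2$. Deleting the sampled late entries leaves squared norm at most $3$, so
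$$\mathbb E\kappa_b\le p\sum_aY_{ab}^2\le1.$$
Changing one indicator changes $\kappa_b$ by at most one. Hence $\mathbb E_{(a,b)}\kappa_b\le2$.

Now write $P_\Omega Y=\sigma+\sigma'$, where $\sigma'$ consists of the $\kappa_b$ deleted entries of each column $b$. This splitting does not depend on the signs. Since $\mathbb E\sum_{a,b}\sigma_{ab}^2x_a^2\le\|x\|_2^2$, inequality (3.1) and Kahane's inequality give $\mathbb E\Phi(\sigma)^2\le C\|x\|_2^2$. For the other part, the Cauchy–Schwarz inequality gives
$$\mathbb E\Phi(\sigma')^2\le\mathbb E\sum_b\kappa_b\sum_a\omega_{ab}Y_{ab}^2x_a^2\le2p\sum_{a,b}Y_{ab}^2x_a^2\le2\|x\|_2^2.$$
As $\Phi(P_\Omega Y)\le\Phi(\sigma)+\Phi(\sigma')$, the lemma follows. □

**Lemma 3.2.** *For an event $E$ and $\tau>0$, at most $\mathbb P(E)(1-\mathbb P(E))/(p\tau^2)$ indices $e$ satisfy $|\mathbb P_e(E)-\mathbb P(E)|>\tau$.*

*Proof.* The variables $\omega_e-p$ are centered and orthogonal, with variances at most $p$. Also $\mathbb E[1_E(\omega_e-p)]=p(\mathbb P_e(E)-\mathbb P(E))$. Bessel's inequality gives $p\sum_e(\mathbb P_e(E)-\mathbb P(E))^2\le\operatorname{Var}(1_E)$. □

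The next theorem replaces a completion that depends on the sample in any way by a deterministic decomposition of $\mathcal T$. For use in Section 4, the completion need only be good on an event $\Lambda$.

**Theorem 3.1.** *Let $\Lambda$ be an event of probability $\theta>0$, and let $\mathcal X$ be a random tensor with*
$$\mathbb E\big[1_\Lambda\|P_\Omega(\mathcal X-\mathcal T)\|_F^2\big]\le\delta^2.$$
*Put $t_i=\mathbb E[1_\Lambda\nu_i(\mathcal X)]$. There are deterministic tensors $\mathcal A,\mathcal B,\mathcal Z$ and a deterministic index set $S$ such that $\mathcal T=\mathcal A+\mathcal B+\mathcal Z$ outside $S$, and*
$$\nu_i(\mathcal A)+\mu_i(\mathcal B)\le Ct_i\quad(1\le i\le N),\qquad\sqrt p\,\|\mathcal Z\|_F\le\frac{4\delta}\theta,\qquad|S|\le\frac{4(1-\theta)}{\theta p}.$$
*Here $C$ depends only on $N$ and on a positive lower bound for $\theta$.*

*Proof.* Set $\mathcal X=0$ outside $\Lambda$. For each $i$, the SVD gives random vectors with
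$$(\mathcal X_{(i)})_{ab}=\langle u^i_a,v^i_b\rangle,\qquad\sum_a\|u^i_a\|_2^2=\sum_b\|v^i_b\|_2^2=\nu_i(\mathcal X). \tag{3.3}$$
Put
$$\eta=\frac{\theta^2}{16N},\qquad x^i_a=\big(\eta^{-1}\mathbb E\|u^i_a\|_2^2\big)^{1/2},\qquad E^i_a=\{\|u^i_a\|_2>x^i_a\}.$$
Then $\|x^i\|_2^2=t_i/\eta$, and $\mathbb P(E^i_a)\le\eta$ by Markov's inequality. Let $g_e$ be the indicator that $\Lambda$ occurs and none of $E^1_{e_1},\dots,E^N_{e_N}$ occurs. Since $\mathbb Eg_e\ge\theta-N\eta>0$, we can define $\mathcal A$ by
$$\mathbb E[g_e(\mathcal X_e-\mathcal A_e)]=0\qquad\text{for all }e. \tag{3.4}$$

*Step 1: the bound on $\mathcal A$.* In the mode-$i$ unfolding, $g_{ab}=1_\Lambda d_ad'_b$. Here $d_a$ is the indicator that $E^i_a$ fails, and $d'_b$ is the product of the corresponding indicators for the other modes. Each of $d_a,d'_b$ vanishes with probability at most $N\eta=\theta^2/16$. For fixed unit vectors $y,z$, it follows that
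$$\mathbb E\|1_\Lambda yz^\top-g\circ yz^\top\|_*\le\mathbb E\|y-d\circ y\|_2+\mathbb E\|z-d'\circ z\|_2\le\theta/2.$$
By (3.4),
$$\theta\mathcal A=\mathbb E[g\circ\mathcal X]+\mathbb E[1_\Lambda\mathcal A-g\circ\mathcal A].$$
Deleting rows and columns does not increase the nuclear norm. Expanding $\mathcal A_{(i)}$ by its SVD in the second term, we get $\theta\nu_i(\mathcal A)\le t_i+\frac\theta2\nu_i(\mathcal A)$. Thus $\nu_i(\mathcal A)\le2t_i/\theta$.

*Step 2: the definition of $S$, $\mathcal Z$ and $\mathcal B$.* Let $S=\{e:\mathbb P_e(\Lambda)<\theta/2\}$. Lemma 3.2 gives the stated bound on $|S|$. Put
$$\zeta_e=\big(\mathbb E_e[1_\Lambda(\mathcal T_e-\mathcal X_e)^2]\big)^{1/2},$$
so that $p\sum_e\zeta_e^2\le\delta^2$. Let $\mathcal Z_e$ be $\mathcal T_e-\mathcal A_e$ clipped to $[-4\zeta_e/\theta,\,4\zeta_e/\theta]$, and let $\mathcal B=P_{\overline S}(\mathcal T-\mathcal A-\mathcal Z)$. Only the bound on $\mu_i(\mathcal B)$ remains to be proved.

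Let $\chi\le1_\Lambda$ be any indicator with $\mathbb E_e\chi\ge\theta/4$. In the identity
$$(\mathbb E_e\chi)(\mathcal T_e-\mathcal A_e)=\mathbb E_e[\chi(\mathcal X_e-\mathcal A_e)]+\mathbb E_e[\chi(\mathcal T_e-\mathcal X_e)],$$
the last term has absolute value at most $\zeta_e$. Consequently,
$$|\mathcal B_e|\le\frac4\theta\big|\mathbb E_e[\chi(\mathcal X_e-\mathcal A_e)]\big|. \tag{3.5}$$

*Step 3: the ordinary entries.* Let
$$G_j=\{e:\ \mathbb P_e(E^j_{e_j})>\theta/(4N)\},\qquad G=G_1\cup\dots\cup G_N.$$
If $e\notin S\cup G$, then $\mathbb E_eg_e\ge\theta/4$. So (3.4) and (3.5) give
$$|\mathcal B_e|\le\frac4\theta\big|(\mathbb E_e-\mathbb E)[g_e\mathcal X_e]\big|+\frac4\theta\big|(\mathbb E_e-\mathbb E)[g_e\mathcal A_e]\big|.$$
In mode $i$, the entries of $g\circ\mathcal X$ are $\langle d_au^i_a,1_\Lambda d'_bv^i_b\rangle$, and $\|d_au^i_a\|_2\le x^i_a$. By Lemma 3.1, the first term contributes at most $Ct_i$ to the norm $\mu_i$. For the second term, factor the deterministic matrix $\mathcal A_{(i)}$ as in (3.3), and take the norms of its row factors as the numbers $x_a$. Lemma 3.1 then gives $C\nu_i(\mathcal A)$. Hence $\mu_i(P_{\overline G}\mathcal B)\le Ct_i$.

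*Step 4: the entries in $G_j$.* Apply Lemma 3.2 to $E^j_a$ with $\tau=\theta/(8N)$. It shows that each mode-$j$ slice contains at most $\eta/(p\tau^2)=4N/p$ elements of $G_j$. In the mode-$i$ unfolding, $G_j$ therefore has at most $4N/p$ elements in each row if $i=j$, and in each column if $i\ne j$. We treat the first case. The second follows by exchanging rows and columns.

Fix a nonnegative $Y\in\mathbb Y$. For $e=(a,b)\in G_j\setminus S$, let $\chi_e$ be the indicator that all of the following hold:

- the event $\Lambda$ occurs;
- row $a$ contains at most $k_1=1+32N/\theta$ elements of $\Omega\cap G_j$;
- column $b$ of $P_\Omega Y$ has squared norm at most $k_2=1+8/\theta$.

Given $\omega_e=1$, each of the last two conditions fails with probability at most $\theta/8$, by Markov's inequality. Hence $\mathbb E_e\chi_e\ge\theta/4$. By (3.5), there are deterministic signs $s_e$ such that
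$$p\sum_{e\in G_j}Y_e|\mathcal B_e|\le\frac4\theta\,\mathbb E\big\langle W,(\mathcal X-\mathcal A)_{(i)}\big\rangle,$$
where $W_e=s_e\omega_e\chi_eY_e$ on $G_j\setminus S$ and $W_e=0$ elsewhere. Each row of $W$ has at most $k_1$ nonzero entries, and each column has squared norm at most $k_2$. Thus, for every vector $v$,
$$\|Wv\|_2^2\le k_1\sum_{a,b}W_{ab}^2v_b^2\le k_1k_2\|v\|_2^2.$$
By (1.4), we obtain $\mu_i(P_{G_j}\mathcal B)\le\frac4\theta\sqrt{k_1k_2}\,(t_i+\nu_i(\mathcal A))\le Ct_i$. Summing over $j$ and adding the bound of Step 3 completes the proof. □

**Remark 3.1.** When $\theta=1$, the set $S$ is empty and the theorem has a converse. If $\mathcal T=\mathcal A+\mathcal B+\mathcal Z$, then $\mathcal X=\mathcal A+P_\Omega\mathcal B$ satisfies
$$\mathbb E\nu_i(\mathcal X)\le\nu_i(\mathcal A)+\mu_i(\mathcal B),\qquad\mathbb E\|P_\Omega(\mathcal X-\mathcal T)\|_F^2=p\|\mathcal Z\|_F^2.$$
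For $\mathcal Z=0$, this tensor is $P_\Omega\mathcal T+P_{\overline\Omega}\mathcal A$. So every exact completion rule is matched in expectation, in all modes and up to a constant, by filling the gaps from a fixed tensor $\mathcal A$. This tensor depends on $\mathcal T$, $p$ and the rule.

**Corollary 3.1.** *Let $\delta=0$, and let $V_1,V_2$ be the optimal values of (1.1) and (1.2). Put*
$$L_1=\min_{\mathcal A}\sum_iw_i\big(\nu_i(\mathcal A)+\mu_i(\mathcal T-\mathcal A)\big),\qquad L_2=\min_{\mathcal A}\max_i\big(\nu_i(\mathcal A)+\mu_i(\mathcal T-\mathcal A)\big).$$
*There is $c=c(N)>0$ such that, for every $\mathcal T$ and $p$,*
$$cL_1\le\mathbb EV_1\le L_1,\qquad c\,\alpha_2L_2\le\mathbb EV_2\le NL_2.$$

*Proof.* For the lower bounds, apply Theorem 3.1 with $\theta=1$ to an optimal solution $\mathcal X$. In the case of (1.2), use $\alpha_2\nu_i(\mathcal X)\le V_2$. The upper bounds follow from Remark 3.1, since the objective of (1.2) is at most $\sum_i\nu_i$. □

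In particular, every matrix $T$ satisfies, up to absolute constants,
$$\mathbb E\min\{\|X\|_*:P_\Omega X=P_\Omega T\}\ \asymp\ \min_A\big\{\|A\|_*+\|T-A\|_{[p]}\big\}.$$
The right side is at least $p\|T\|_*$. So, on average, no choice of the missing entries reduces the nuclear norm below $cp\|T\|_*$.

## 4. Conflict Analysis

We now apply Theorem 3.1 to the $N$ separate minimizers and merge the resulting decompositions.

**Lemma 4.1.** *If $K$ has at most $k$ elements in every fiber, then $\|(P_K\mathcal A)_{(i)}\|_r\le\sqrt k\,\nu_i(\mathcal A)$ for all $\mathcal A$ and $i$.*

*Proof.* By the SVD, it suffices to consider $\mathcal A_{(i)}=yz^\top$ with unit vectors $y,z$. Then
$$\sum_a|y_a|\Big(\sum_{b:(a,b)\in K}z_b^2\Big)^{1/2}\le\Big(\sum_{(a,b)\in K}z_b^2\Big)^{1/2}\le\sqrt k.\qquad\square$$

**Lemma 4.2.** *For every $\mathcal B$ and $i$, there is a set $K_i$ with at most $1/p$ elements in every fiber such that*
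$$\nu_i(P_{\overline K}\mathcal B)\le2p^{-1/2}\mu_i(\mathcal B)\qquad\text{whenever }K\supseteq K_i.$$

*Proof.* Take an optimal decomposition $\mathcal B_{(i)}=B'+B''+D$ in Definition 1.2. Let $K_i$ consist of the indices $(a,b)$ with
$$|D_{ab}|>p\sum_{b'}|D_{ab'}|\qquad\text{and}\qquad|D_{ab}|>p\sum_{a'}|D_{a'b}|.$$
It has at most $1/p$ elements in each row and each column, and hence in each fiber.

The entries of row $a$ that violate the first condition have Euclidean norm at most $\sqrt p\sum_{b'}|D_{ab'}|$. The analogous statement holds for columns and the second condition. Splitting $P_{\overline K}D$ accordingly gives $\|P_{\overline K}D\|_*\le2\sqrt p\|D\|_1$. Therefore
$$\nu_i(P_{\overline K}\mathcal B)\le\|B'\|_r+\|B''\|_c+2\sqrt p\|D\|_1\le2p^{-1/2}\mu_i(\mathcal B).\qquad\square$$

**Theorem 4.1.** *For $N\ge2$ and $0<\varepsilon<1$, there is $C=C(N,\varepsilon)$ with the following property. Let $\mathcal T$ be any fixed tensor with sides at most $n$, let $\delta\ge0$, and let $\Omega$ be a Bernoulli sample of rate $p$. With probability at least $1-\varepsilon$, there exists $\mathcal X\in\mathcal D(C\delta)$ such that*
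$$\nu_i(\mathcal X)\le C\gamma(n,p)\,q_i(\delta),\qquad i=1,\dots,N.$$

*Proof.* Write $q_i=q_i(\delta)$ and $\gamma=\gamma(n,p)\ge1$. Let $t_i$ be the least number with $\mathbb P(q_i\le t_i)\ge\varepsilon/(2N)$. Then
$$\mathbb P(t_i\le q_i\text{ for all }i)\ge1-\varepsilon/2. \tag{4.1}$$
For each $i$, apply Theorem 3.1 to the event $\{q_i\le t_i\}$ and a minimizer of $\nu_i$ over $\mathcal D(\delta)$. Keep only the conclusion for mode $i$, and let $S$ be the union of the $N$ exceptional sets. Outside $S$ we have $\mathcal T=\mathcal A^i+\mathcal B^i+\mathcal Z^i$ for each $i$, where
$$\nu_i(\mathcal A^i)+\mu_i(\mathcal B^i)\le Ct_i,\qquad\sqrt p\,\|\mathcal Z^i\|_F\le C\delta,\qquad|S|\le C/p.$$
We claim that there is a single deterministic pair $\mathcal A,\mathcal B$ with
$$\nu_i(\mathcal A)+\mu_i(\mathcal B)\le C\gamma t_i\quad(1\le i\le N),\qquad\sqrt p\,\|P_{\overline S}(\mathcal T-\mathcal A-\mathcal B)\|_F\le C\delta. \tag{4.2}$$

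Let $K\supseteq S$ be a set, chosen below, with at most $k$ elements in each fiber. Define
$$\mathcal B_e=\operatorname{sign}(\mathcal T_e)\Big(|\mathcal T_e|-\sum_j|\mathcal Z^j_e|\Big)_+\quad\text{for }e\in K\setminus S,$$
and $\mathcal B_e=0$ elsewhere. For every $i$, we have $|\mathcal B|\le|P_K\mathcal A^i|+|\mathcal B^i|$ entrywise. Lemma 4.1 and the definition of $\mathcal B$ give
$$\mu_i(\mathcal B)\le C(1+\sqrt{kp})\,t_i,\qquad\sqrt p\,\|P_{K\setminus S}(\mathcal T-\mathcal B)\|_F\le C\delta. \tag{4.3}$$

(i) Suppose $\gamma=1+\sqrt{np}$. Take $K$ to be the set of all indices, $k=n$ and $\mathcal A=0$. Then (4.3) is (4.2).

(ii) Suppose $\gamma=p^{-1/2}$. Let $K_i$ be given by Lemma 4.2 for $\mathcal B^i$, and take $K=S\cup K_1\cup\dots\cup K_N$. Then $k\le C/p$, so $\mu_i(\mathcal B)\le Ct_i$. By the two lemmas,
$$\nu_i\big(P_{\overline K}(\mathcal A^i+\mathcal B^i)\big)\le(1+\sqrt k)\,\nu_i(\mathcal A^i)+2p^{-1/2}\mu_i(\mathcal B^i)\le C\gamma t_i.$$
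The tensor on the left is within Frobenius distance $C\delta/\sqrt p$ of $P_{\overline K}\mathcal T$. Theorem 2.1(i), applied to the full tensor $P_{\overline K}\mathcal T$, therefore gives one tensor $\mathcal A$ with
$$\nu_i(\mathcal A)\le C\gamma t_i\quad(1\le i\le N),\qquad\sqrt p\,\|P_{\overline K}\mathcal T-\mathcal A\|_F\le C\delta.$$
Since $P_{\overline S}(\mathcal T-\mathcal A-\mathcal B)=P_{\overline S}(P_{\overline K}\mathcal T-\mathcal A)+P_{K\setminus S}(\mathcal T-\mathcal B)$, the claim (4.2) follows.

Now put $\mathcal X^0=\mathcal A+P_\Omega\mathcal B$ and $J=\Omega\cap S$. By (1.5) and (4.2),
$$\mathbb E\nu_i(\mathcal X^0)\le C\gamma t_i,\qquad\mathbb E\|P_{\Omega\setminus S}(\mathcal X^0-\mathcal T)\|_F^2\le C\delta^2,\qquad\mathbb E|J|\le C.$$
Apply Markov's inequality to these $N+2$ variables and use (4.1). With probability at least $1-\varepsilon$,
$$\nu_i(\mathcal X^0)\le C\gamma q_i\quad(1\le i\le N),\qquad\|P_{\Omega\setminus S}(\mathcal X^0-\mathcal T)\|_F\le C\delta,\qquad|J|\le C.$$

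It remains to correct the entries in $J$. Let $\widehat{\mathcal X}\in\mathcal D(\delta)$ attain the smallest of $q_1,\dots,q_N$, and set
$$\mathcal X=\mathcal X^0+P_J(\widehat{\mathcal X}-\mathcal X^0).$$
The residual on $J$ has norm at most $\delta$, so $\mathcal X\in\mathcal D(C\delta)$. Every entry of a matrix is bounded by its nuclear norm. Thus $|\widehat{\mathcal X}_e|\le q_i$ and $|\mathcal X^0_e|\le\nu_i(\mathcal X^0)$ for all $i$, and
$$\nu_i(\mathcal X)\le(1+|J|)\,\nu_i(\mathcal X^0)+|J|q_i\le C\gamma q_i.\qquad\square$$

## 5. Extremal Examples

Throughout this section $N\ge3$. A third-order tensor with sides at most $n$ is regarded as an $n\times\cdots\times n$ tensor of order $N$, by setting the additional indices to $1$ and padding with zeros. Recall that for every power of two $m$, there is a symmetric $m\times m$ Hadamard matrix $H$, with entries $\pm1$ and $H^2=mI$.

### 5.1. Deterministic sampling

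**Theorem 5.1.** *For every $1\le\beta<\sqrt N$, the value $\Gamma_\beta$ is unbounded over fully observed tensors of order $N$, with $\delta=1$.*

*Proof.* Let $\mathcal T^i$ have side $d^{N-1}$ in mode $i$ and side $d$ in the other modes, with $\mathcal T^i_{(i)}=d^{-(N-1)/2}I$. Place these $N$ tensors in disjoint blocks, and let $\mathcal T$ be their sum. Then $\|\mathcal T^i\|_F=1$ and $\nu_j(\mathcal T^i)\le\sqrt d$ for $j\ne i$. Hence $q_i(1)\le\nu_i(\mathcal T-\mathcal T^i)\le N\sqrt d$.

If $\nu_i(\mathcal X)\le\Gamma q_i(1)$ for all $i$, then $\langle\mathcal X,\mathcal T^i\rangle\le\Gamma Nd^{1-N/2}$. It follows that
$$\|\mathcal X-\mathcal T\|_F^2\ge N-2\Gamma N^2d^{1-N/2}.$$
For any fixed $\Gamma$, this exceeds $\beta^2$ when $d$ is large. □

**Theorem 5.2.** *Let $n$ be a power of two. There are $\mathcal T$ and $\Omega$ such that each unfolding has a rank-one completion, but every $\mathcal X\in\mathcal D(0)$ satisfies*
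$$\max_i\nu_i(\mathcal X)\ge\frac{\sqrt n}4\max_iq_i(0)>0.$$

*Proof.* Let $H$ be a symmetric Hadamard matrix of order $n$, and define
$$\mathcal H^1_{abc}=H_{bc},\qquad\mathcal H^2_{abc}=H_{ac},\qquad\mathcal H^3_{abc}=H_{ab},\qquad\mathcal H^0=\mathcal H^1\circ\mathcal H^2\circ\mathcal H^3.$$
Let $\Omega$ consist of the triples at which $\mathcal H^1,\mathcal H^2,\mathcal H^3$ agree, and let $\mathcal T=\mathcal H^1$. For $1\le i\le3$, the tensor $\mathcal H^i$ is a completion of rank one in mode $i$. Each of them also has rank one in the modes $i\ge4$. Hence $q_i(0)\le n^{3/2}$ for all $i$.

Checking the eight sign patterns gives
$$4P_\Omega\mathcal T=\mathcal H^0+\mathcal H^1+\mathcal H^2+\mathcal H^3.$$
Taking the inner product with $\mathcal H^1$ yields $4|\Omega|=n^3+3\|H\mathbf 1\|_2^2\ge n^3$. In each of $\mathcal H^0_{(1)},\mathcal H^1_{(2)},\mathcal H^2_{(1)},\mathcal H^3_{(1)}$, the nonzero rows are orthogonal and have norm $n$. So these matrices have spectral norm $n$. For $\mathcal X\in\mathcal D(0)$, we conclude that
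$$n^3/4\le|\Omega|=\langle P_\Omega\mathcal T,\mathcal X\rangle\le n\max_i\nu_i(\mathcal X).\qquad\square$$

### 5.2. Random sampling

The extremal tensor is a still video, made of $l$ copies of an $m\times m$ Hadamard matrix:
$$\mathcal T_{abc}=H_{bc},\qquad1\le a\le l,\quad1\le b,c\le m. \tag{5.1}$$
It has rank one in mode 1, so $q_1(0)\le\|\mathcal T\|_F=m\sqrt l$.

We use Seginer's theorem [20]. It states that a matrix with independent, identically distributed, centered entries has expected spectral norm at most an absolute constant times the expected largest Euclidean norm of a row or column.

**Lemma 5.1.** *Let $0<\varepsilon<1$, and suppose that $l\le m^2$, $pm\ge1/2$ and $plm^2\ge8/\varepsilon$. For the tensor (5.1) and a Bernoulli sample of rate $p$, with probability at least $1-\varepsilon$ we have $\|P_\Omega\mathcal T\|_F\le\sqrt{2p}\,\|\mathcal T\|_F$ and*
$$\|\mathcal T\|_F\le C(\varepsilon)\Big(\frac{\nu_1(\mathcal X)}{\sqrt{pl}}+\frac{\nu_2(\mathcal X)}{\sqrt m}\Big)\qquad\text{for all }\mathcal X\in\mathcal D(0). \tag{5.2}$$

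*Proof.* The variable $M=\|P_\Omega\mathcal T\|_F^2$ is binomial with mean $plm^2$. By Chebyshev's inequality, $plm^2/2\le M\le2plm^2$ with probability at least $1-\varepsilon/2$.

Let $W=(P_\Omega\mathcal T-p\mathcal T)_{(1)}$. Apart from padding and column signs, it is an $l\times m^2$ matrix with entries $\omega_e-p$. The squared norm $R$ of a row or column is a sum of at most $m^2$ independent variables in $[0,1]$, each of mean at most $p$. Thus $\mathbb E\exp(R)\le\exp(2pm^2)$, and
$$\mathbb E\max R\le2pm^2+\log(2m^2)\le Cpm^2,$$
because $pm^2\ge m/2$. Seginer's theorem and Markov's inequality give $\|W\|_2\le C(\varepsilon)m\sqrt p$ with probability at least $1-\varepsilon/2$.

Since $\|\mathcal T_{(2)}\|_2=\sqrt{lm}$, on the two events every $\mathcal X\in\mathcal D(0)$ satisfies
$$\tfrac12plm^2\le\langle P_\Omega\mathcal T,\mathcal X\rangle\le C(\varepsilon)m\sqrt p\,\nu_1(\mathcal X)+p\sqrt{lm}\,\nu_2(\mathcal X).$$
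Dividing by $pm\sqrt l$ gives (5.2). □

**Theorem 5.3.** *For $0<\varepsilon<1$, there is $c=c(\varepsilon)>0$ with the following property. For every $n$ and $p$, there is a nonzero tensor with sides $n$ such that, for a Bernoulli sample of rate $p$, with probability at least $1-\varepsilon$,*
$$\max_i\nu_i(\mathcal X)\ge c\,\gamma(n,p)\max_iq_i(0)\qquad\text{for all }\mathcal X\in\mathcal D(0).$$

*Proof.* If $\gamma=\gamma(n,p)\le\sqrt{32/\varepsilon}$, any nonzero tensor will do, since $\nu_i(\mathcal X)\ge q_i(0)$.

Otherwise $\gamma\ge2$ and $np\ge1$. Use (5.1), where $m$ is the power of two with $1/(2p)<m\le1/p$, and $l=\min\{n,m^2\}$. Then $m\le n$, and both $\sqrt m$ and $\sqrt{pl}$ are at least $\gamma/2$. So Lemma 5.1 applies.

For $i\ge2$, the matrix $(P_\Omega\mathcal T)_{(i)}$ has at most $m$ nonzero rows. Therefore
$$q_i(0)\le\sqrt m\,\|P_\Omega\mathcal T\|_F\le\sqrt2\,\|\mathcal T\|_F.$$
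Also $q_1(0)\le\|\mathcal T\|_F$. On the other hand, (5.2) gives $\max_i\nu_i(\mathcal X)\ge c\gamma\|\mathcal T\|_F$. □

**Remark 5.1.** Let $\delta=0$ and fix $\alpha_2>0$. The optimal value of (1.2) is at least $\alpha_1\min_iq_i+\alpha_2\max_iq_i$. Theorems 4.1 and 5.3 show that, under Bernoulli sampling and with probability $1-\varepsilon$, the worst-case factor between these two quantities has order $\gamma(n,p)$.

Finally, the same example shows that (1.2) need not select the good completion of Theorem 4.1. Its minimum term does not protect the low-rank mode.

**Theorem 5.4.** *For $0<\varepsilon<1$, there is $c=c(\varepsilon)>0$ with the following property. Let $n$ be a power of two, let $1/n\le p\le c\alpha_2^2$, and let $\mathcal T$ be (5.1) with $l=m=n$. For a Bernoulli sample of rate $p$, with probability at least $1-\varepsilon$, every global solution $\mathcal X$ of (1.2) with $\delta=0$ satisfies*
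$$\nu_1(\mathcal X)\ge c\sqrt{np}\;q_1(0).$$

*Proof.* The hypothesis forces $n\ge1/c$, so Lemma 5.1 applies when $c$ is small. The objective of (1.2) at the feasible point $P_\Omega\mathcal T$ is at most $\sqrt{2np}\,\|\mathcal T\|_F$. Hence
$$\frac{\nu_2(\mathcal X)}{\sqrt n}\le\frac{\sqrt{2p}}{\alpha_2}\|\mathcal T\|_F\le\sqrt{2c}\,\|\mathcal T\|_F.$$
For small $c$, the second term in (5.2) thus contributes at most $\|\mathcal T\|_F/2$. It follows that $\nu_1(\mathcal X)\ge c\sqrt{np}\,\|\mathcal T\|_F\ge c\sqrt{np}\,q_1(0)$. □

For a small fixed $p$, the solutions of (1.2) therefore lose a factor of order $\sqrt n$ in mode 1 on this example. By Theorem 4.1, the solutions of (1.3) lose only a constant factor in every mode.

## 6. Concluding Remarks

For tensors of order at least three, the nuclear norms of the unfoldings cannot in general be minimized together. Under Bernoulli sampling the worst-case loss has order $\min\{1+\sqrt{np},p^{-1/2}\}$. The convex program (1.3) achieves this bound, with a constant enlargement of the tolerance when noise is present.

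The results concern nuclear norms of completions, and they do not assert recovery of the unobserved entries. We have not optimized the dependence of the constants on $N$ and $\varepsilon$. Theorem 4.1 also requires the tensor to be fixed before sampling. We do not know whether one random set $\Omega$ gives the same bound for all tensors at once.
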